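# Maximizing Opinion Diversity with Multiple Leaders on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider French-DeGroot dynamics with a given set of leaders of opinion 0. The task is to select at most $k$ leaders of opinion 1 so that the followers' opinions, sorted into $R$ bins, are as diverse as possible. Earlier solutions cover one leader of each opinion on paths, cycles and special trees. We solve that case on every tree, for two bins and for one bin per follower, and then treat multiple leaders on graphs of bounded treewidth. For fixed $R$, and $k$ at most a small constant fraction of the available nodes, we approximate the effective number of opinions, in both its Shannon and Simpson forms, within $2+\varepsilon$ in polynomial time. Any constant factor below 2 is NP-hard to achieve, even on trees. For fixed $R$ and unrestricted $k$ we obtain the factor 3. For any $R\le n$ and any $k$, a randomized polynomial-time algorithm achieves $O(n^{\varepsilon})$, where $n$ is the number of nodes.

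## I. Introduction

When all committed members of a community hold the same view, repeated averaging brings everyone else to that view. Recruiting committed members of the opposite view restores a range of opinions, and the range depends on where they sit in the network.

Mackin and Patterson [1] made this an optimization problem. They sort the steady-state opinions into $R$ bins and score the histogram by its Simpson or Shannon index. Given one leader of opinion 0, they locate the best single leader of opinion 1 on paths and cycles. For trees, they treat three-leaf trees with the given leader at a leaf and one bin per follower, and they give a sufficient condition for optimality when $R=2$. They leave open more general graphs and multiple leaders of both opinions.

We first extend their exact solution to all trees. We then allow any set of 0-leaders and a budget of $k$ 1-leaders, on any graph of bounded treewidth. This class contains paths, cycles, trees and series-parallel networks. Approximation ratios refer to the *effective number of opinions* [2], the number of equally filled bins that would give the same entropy or collision probability.

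Our main result identifies the approximation threshold when $R$ is fixed and $k$ is at most a small constant fraction of the available nodes. Unless P = NP, it is exactly 2 (Theorems 2 and 3). In the original indices, the best possible additive errors are $\ln 2$ for Shannon and $1/2$ for Simpson, up to an arbitrarily small constant. We also give weaker guarantees for all budgets and for up to $n$ bins (Theorems 2 and 4).

The difficulty is that many opinions can lie exponentially close to a bin boundary, so rounding them to a grid of polynomial size does not determine the histogram. We resolve this by deleting some leaders from an optimal set. Most opinions then fall slightly. The fall may be exponentially small, but it is large enough to be certified with polynomially many labels per node.

### Related Work

To our knowledge, the results of [1] are the strongest known for these indices. Work on multiple leaders has addressed other objectives. Yi, Castiglia and Patterson [3] steer the average opinion toward a target, and Boyd et al. [4] maximize it. Both prove hardness on general graphs and use submodularity. The diversity indices, in contrast, are not even monotone in the leader set. Ristache, Spaeh and Tsourakakis [5] prove inapproximability for the median opinion in the Friedkin-Johnsen model and solve that problem on directed trees.

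Discretizing network equations along a tree or tree decomposition is an established method [6], [7], and it yields approximately feasible solutions. Enumerating a few dominant contributions is familiar from knapsack approximation [8]. Our contribution to these methods is the deletion argument and the multiscale certificate, which together control on which side of a boundary an opinion falls. The rounding in Theorem 4 adapts the method of Bamas, Li and Rohwedder [9] for dynamic programs with packing constraints; see also [10], [11].

Section II defines the problem, and Section III contains the results. Section IV gives examples, and Section V concludes. The hardness proof is in the Appendix.

## II. System Model

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n$ nodes and Laplacian $L$. A nonempty set $S_0$ of 0-leaders is given. Write $U=V\setminus S_0$ and $N=|U|$. A set $S\subseteq U$ of 1-leaders leaves the followers $F(S)=U\setminus S$, whose number is $n_f$.

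Leaders keep their opinions, and each follower evolves by $\dot x_v=-(Lx)_v$. The steady state $x(S)\in[0,1]^V$ is the unique vector that equals 0 on $S_0$, equals 1 on $S$, and is *harmonic* on $F(S)$, meaning that $(Lx)_v=0$ there.

Let $h_S(v,s)$ be the probability that $s$ is the first leader visited by a simple random walk from $v$. Then $x_v(S)=\sum_{s\in S}h_S(v,s)$; see [12]. We write $L_{ff}$ for the submatrix of $L$ indexed by the followers.

### A. Diversity Performance Measures

For an integer $R\ge2$ and a real $\xi$, put
$$\operatorname{bin}(\xi)=\min\{R,\max\{1,\lfloor R\xi\rfloor+1\}\}.$$
Let $c_i$ count the followers whose opinion is in bin $i$, and let $p_i=c_i/n_f$. With $0\ln0=0$, the indices of [1] are
$$\mathcal O_{\rm Shan}=-\sum_i p_i\ln p_i,\qquad \mathcal O_{\rm Sim}=1-\frac{\sum_i c_i(c_i-1)}{n_f(n_f-1)}.$$

**Definition 1.** The *effective numbers of opinions* are
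$$D_1=\exp\Big(-\sum_i p_i\ln p_i\Big),\qquad D_2=\Big(\sum_i p_i^2\Big)^{-1}.$$

They satisfy $1\le D_2\le D_1\le R$ and
$$\mathcal O_{\rm Shan}=\ln D_1,\qquad \mathcal O_{\rm Sim}=\frac{n_f}{n_f-1}\Big(1-\frac1{D_2}\Big).\tag{1}$$

### B. Problem Formulation

Given $q\in\{1,2\}$ and a budget $1\le k\le N-2$, the leader selection problem is
$$\text{maximize } D_q(S)\quad\text{subject to } S\subseteq U,\ |S|\le k.\tag{LS}$$
Its value is denoted by OPT. An algorithm has *ratio* $c$ if it returns a feasible $S$ with $D_q(S)\ge \mathrm{OPT}/c$. The problems of [1] correspond to $|S_0|=k=1$.

## III. Analysis

### A. Tree Graphs with One Leader of Each Opinion

Let $G$ be a tree, rooted at its only 0-leader $l_0$, and let $s(u)$ be the number of nodes in the subtree at $u$. For a candidate leader $v$ with root path $l_0=v_0,v_1,\dots,v_h=v$, define
$$m_0=n-1-s(v_1),\qquad m_i=s(v_i)-s(v_{i+1})\quad(0<i<h),\qquad m_h=s(v)-1.$$

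**Theorem 1.** *Let $G$ be a tree with $n\ge4$, and let $|S_0|=k=1$.*

*(a) For $R=2$, node $v$ is optimal for either index if and only if it minimizes $|s(v_{\lceil h/2\rceil})-n/2|$.*

*(b) Let $R=n-2$, and suppose that $G$ is not a path with $l_0$ at an end. Then $v$ is optimal for the Simpson index if and only if it minimizes $\sum_i m_i^2$. It is optimal for the Shannon index if and only if it minimizes $\sum_i m_i\ln m_i$.*

*In each case all optimal nodes can be found with $O(n)$ arithmetic operations and logarithm evaluations.*

*Proof.* Give the value $i/h$ to every node whose nearest node on the root path is $v_i$. This vector has the correct leader values and is harmonic elsewhere. Thus exactly $m_i$ followers have opinion $i/h$ (compare [1, Lemma 4]).

For $R=2$ this gives $c_2=s(v_{\lceil h/2\rceil})-1$. Both indices decrease strictly in $|c_2-(n-2)/2|$, which proves (a).

In (b) we have $h\le n-2=R$. If $h<R$, the values $i/h$ lie in distinct bins. If $h=R$, only the last two share a bin, and $m_h=0$, since otherwise $G$ is the excluded path. So the nonzero bin counts are the nonzero $m_i$, which proves (b).

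A depth-first search that stores the current root path and the partial sums evaluates each candidate with $O(1)$ operations. ∎

On the excluded path, choosing the other end puts one follower in each bin [1, Lemma 1], which is optimal.

### B. Graphs of Bounded Treewidth

We now allow arbitrary $S_0$ and make $k$ part of the input.

**Theorem 2.** *Fix $w\ge1$, $R\ge2$ and $q\in\{1,2\}$. On graphs of treewidth at most $w$, Problem (LS) has the following deterministic algorithms.*

*(a) For every $\varepsilon>0$ there are $\eta=\eta(R,\varepsilon)>0$ and a polynomial-time algorithm with ratio $2+\varepsilon$ for all $k\le\eta N$.*

*(b) There is a polynomial-time algorithm with ratio 3 for all $k$.*

*(c) Given $\delta>0$, an optimal set can be found in time polynomial in $n$ and $1/\delta$, provided that some optimal set keeps every follower's opinion farther than $\delta$ from $1/R,\dots,(R-1)/R$.*

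The proof uses four lemmas. The first collects standard facts.

**Lemma 1.** *Let $S\subseteq U$.*

*(i) For followers $u,v$, we have $0\le L_{ff}^{-1}(v,u)\le nP(v,u)$, where $P(v,u)$ is the probability that a walk from $v$ visits $u$ before any leader.*

*(ii) For $C\subseteq S$ and $v\in V$,*
$$x_v(S)-x_v(C)=\sum_{s\in S\setminus C}h_S(v,s)\,\big(1-x_s(C)\big)\ge0.$$

*(iii) Each $x_v(S)$ is rational with denominator at most $n^n$.*

*Proof.* Column $u$ of $L_{ff}^{-1}$, extended by zero to the leaders, is harmonic at all followers other than $u$. It therefore equals $L_{ff}^{-1}(u,u)P(\cdot,u)$. The diagonal entry is the effective resistance from $u$ to the leader set, which is at most $n$. This proves (i).

Stopping the walk at $S\cup S_0$ gives $x_v(C)=\sum_{s\in S}h_S(v,s)x_s(C)$, which implies (ii). Cramer's rule and Hadamard's bound $\det L_{ff}\le\prod_v\deg v\le n^n$ give (iii). ∎

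Fix an integer $t\ge1$ and put $\zeta=n^{-n}$. The *residual*
$$r_v(S)=\zeta+\min_{C\subseteq S,\ |C|\le t}\big(x_v(S)-x_v(C)\big)\in[\zeta,2]\tag{2}$$
measures how much of the opinion of $v$ cannot be explained by $t$ leaders. The next lemma lowers most opinions by an amount that is small, yet essentially at least a polynomial fraction of the residual.

**Lemma 2 (deletion).** *Let $0<\eta<1$, and put $\rho=\eta/(4R)$, $t=\lceil\rho^{-1}\ln(2/\eta)\rceil$ and $\delta=1/(4Rn^2)$. Every $S^*\subseteq U$ has a subset $S$ such that at least a $1-\eta$ fraction of the nodes $v\in F(S^*)$ satisfy*
$$x_v(S)\ge x_v(S^*)-\frac3{4R}\qquad\text{and}\qquad x_v(S)+\delta r_v(S)\le x_v(S^*)+\delta\zeta.\tag{3}$$

*Proof.* Put $\gamma=n\delta$. Start with $S'=S^*$. While some $s\in S'$ has $1-x_s(S'\setminus\{s\})<\gamma$, remove it. By Lemma 1(ii), each removal lowers every opinion by at most $\gamma$. At termination,
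$$x(S')\ge x(S^*)-\frac1{4R},\qquad 1-x_s(S'\setminus\{s\})\ge\gamma\quad\text{for all }s\in S'.$$

Let $X$ contain each member of $S'$ independently with probability $\rho$, and set $S=S'\setminus X$. Fix $v\in F(S^*)$ and let $\pi=\sum_{s\in X}h_{S'}(v,s)$. Monotonicity gives $1-x_s(S)\ge\gamma$ for $s\in X$, so Lemma 1(ii) yields
$$\gamma\pi\le x_v(S')-x_v(S)\le\pi.\tag{4}$$
Since $\mathbb E\pi\le\rho$, the event $\pi>1/(2R)$ has probability at most $\eta/2$. Outside this event, the first inequality in (3) holds.

If $|S'|\le t$, then $r_v(S)=\zeta$ and the second inequality is immediate. Otherwise, let $C'$ consist of $t$ members of $S'$ with the largest values of $h_{S'}(v,\cdot)$. With probability at least $1-(1-\rho)^t\ge1-\eta/2$, the set $X$ meets $C'$.

Suppose that it does, and put $C=C'\setminus X\subseteq S$. Every $s\in S'\setminus C$ lies in $X$ or outside $C'$, and in both cases $h_{S'}(v,s)\le\pi$. Hence
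$$r_v(S)-\zeta\le x_v(S')-x_v(C)\le n\pi.$$
By (4), $\delta(r_v(S)-\zeta)\le\gamma\pi\le x_v(S^*)-x_v(S)$, which is the second inequality.

Each $v$ thus satisfies (3) with probability at least $1-\eta$. Some outcome of $X$ has at least the expected number of such nodes. ∎

We next describe opinions to accuracy $\delta r_v(S)$ with polynomially many labels. Let $t$ and $1/\delta$ be positive integers, and put $\beta=\delta/(14n^3)$. A *labeling* marks a set $S\subseteq U$ as 1-leaders and gives each $v\in F(S)$ three items:

- a set $C_v\subseteq U\setminus\{v\}$ with $|C_v|\le t$;
- a power of two $\sigma_v\in(\beta\zeta/2,\,2\beta]$;
- an integer $j_v\in[0,4/\beta]$.

There are $O(n\log n)$ choices of $\sigma_v$, so each node has $n^{O(t)}/\delta$ possible labels. The labeling encodes the vector $y$ that equals 0 on $S_0$, equals 1 on $S$, and has
$$y_v=x_v(C_v)+j_v\sigma_v\qquad\text{for }v\in F(S).$$
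For a follower $v$ and a neighbor $u$, define the integers
$$e_{vu}=\Big\lceil\frac{y_u-x_u(C_v)}{\sigma_v}\Big\rceil,\qquad E_v=j_v\deg v-\sum_{u\sim v}e_{vu}.$$
The labeling is *valid* if $e_{vu}\ge0$ and $0\le E_v\le6n$ for all such $v$ and $u$. Note that $e_{vu}$ depends only on the labels of $u$ and $v$, and is computable in polynomial time.

**Lemma 3 (certificates).** *Every valid labeling satisfies $x(S)\le y\le x(S)+\delta$. Every $S\subseteq U$ has a valid labeling with $y\le x(S)+\delta r(S)$.*

*Proof.* The vector $x(C_v)$ is harmonic at the follower $v$. Thus, in any labeling,
$$(Ly)_v=j_v\sigma_v\deg v-\sum_{u\sim v}\big(y_u-x_u(C_v)\big),$$
and so
$$\sigma_vE_v\le(Ly)_v\le\sigma_v(E_v+n).\tag{5}$$
Validity gives $0\le(Ly)_v\le14n\beta=\delta/n^2$ on the followers. The vector $y-x(S)$ vanishes on the leaders, and the entries of $L_{ff}^{-1}$ lie in $[0,n]$. The first assertion follows.

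For the second, write $r=r(S)$. By (2), $r$ is a minimum of positive functions that are harmonic on $F(S)$. Therefore
$$\sum_{u\sim v}r_u\le r_v\deg v\qquad\text{for }v\in F(S).\tag{6}$$
Along a walk stopped at the leaders, $r$ is thus a nonnegative supermartingale, which gives $P(v,u)r_u\le r_v$. Let $\psi$ vanish on the leaders and solve $(L\psi)_v=r_v$ on the followers. Lemma 1(i) now shows that $0\le\psi\le n^2r$.

Put $z=x(S)+2n\beta\psi$. For each follower $v$, let $C_v$ attain the minimum in (2), let $\sigma_v$ be the power of two in $(\beta r_v/2,\beta r_v]$, and set
$$j_v=\big\lceil (z_v-x_v(C_v))/\sigma_v\big\rceil\ge0.$$
Then $0\le y-z\le\beta r$ at all nodes, and hence
$$x(S)\le y\le x(S)+(2n^3+1)\beta r\le x(S)+\delta r.$$
It follows that $j_v\sigma_v=y_v-x_v(C_v)\le2r_v$, so $j_v\le4/\beta$. Also $e_{vu}\ge0$, because $y\ge x(S)\ge x(C_v)$.

Finally, $(Lz)_v=2n\beta r_v$, while (6) gives $|(L(y-z))_v|\le n\beta r_v$. Thus $n\sigma_v\le(Ly)_v\le6n\sigma_v$, and (5) yields $0\le E_v\le6n$. ∎

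The algorithm lets each follower *claim* a bin close to its true bin. The last lemma bounds the resulting error.

**Lemma 4.** *Suppose that the followers in each true bin make at most $c$ different claims. Then $D_q$ of the claimed histogram is at most $c$ times $D_q$ of the true histogram.*

*Proof.* Let $A$ and $B$ be the claimed and true bins of a uniformly random follower. Their entropies satisfy $H(A)\le H(B)+H(A\mid B)\le H(B)+\ln c$. By Cauchy-Schwarz,
$$\sum_a\Pr[A=a]^2\ge\sum_{a,b}\Pr[A=a,B=b]^2\ge\frac1c\sum_b\Pr[B=b]^2.\qquad∎$$

*Proof of Theorem 2.* Fix $t$, an integer $1/\delta\ge R$, and $u_-,u_+\in\{0,1\}$. In a valid labeling, allow follower $v$ to claim any $a_v\in\{1,\dots,R\}$ with
$$\operatorname{bin}(y_v)-u_-\le a_v\le\operatorname{bin}(y_v-\delta)+u_+.\tag{7}$$
By Lemma 3, $-u_-\le a_v-\operatorname{bin}(x_v(S))\le u_+$. So Lemma 4 applies with $c=1+u_-+u_+$.

We compute all attainable claimed histograms by dynamic programming. For fixed $w$, one can compute in polynomial time a nice tree decomposition of width at most $w$ with $O(n)$ tree nodes, which we call *cells* [13], [14, Ch. 7]. It is a rooted binary tree with empty root and leaf bags. Each inner cell introduces a node, introduces an edge, forgets a node, or joins two children with equal bags. Every edge is introduced once, and every node is forgotten once, above all of its edges.

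A state at a cell records:

- the labels of the nodes in the bag;
- for each follower $v$ in the bag, the sum of $e_{vu}$ over the edges introduced so far;
- the histogram of claims of the followers forgotten so far.

Introducing a node chooses its label. Introducing an edge checks that its terms $e_{vu}$ are nonnegative and adds them. Forgetting a follower checks $0\le E_v\le6n$ and records a claim satisfying (7). A join requires equal labels and adds the sums and histograms.

A sum above $4n/\beta$ forces $E_v<0$ and is discarded. There are therefore $(n^t/\delta)^{O(w)}n^{O(R)}$ states. Among root histograms with at least $N-k$ followers, take one with the largest $D_q$, and return the leader set of a labeling that attains it. Let $S^*$ be an optimal set.

*Part (b).* Take $t=1$, $\delta=1/R$ and $u_-=u_+=1$. By Lemma 3, $S^*$ has a valid labeling, and its true bins satisfy (7). The best claimed value is at least OPT, and Lemma 4 gives ratio 3.

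*Part (c).* Decrease $\delta$ so that $1/\delta$ is an integer at least $R$, and take $t=1$ and $u_-=u_+=0$. All allowed claims are then true. For the optimal set in the hypothesis, $y_v$ and $y_v-\delta$ share a bin at every follower, so its histogram is attainable.

*Part (a).* The function $D_q$ is uniformly continuous and at least 1 on the probability vectors of length $R$. Choose $\eta\in(0,1/2)$ so that vectors at total variation distance at most $2\eta$ have values within a factor $1+\varepsilon/2$. Take $t$ and $\delta$ from Lemma 2, with $u_-=0$ and $u_+=1$.

Let $S\subseteq S^*$ be given by Lemma 2, and label it as in the second part of Lemma 3. Call $v\in F(S^*)$ *good* if it satisfies (3). For good $v$,
$$x_v(S^*)-\frac1R\le y_v-\delta,\qquad y_v\le x_v(S^*)+\delta\zeta.$$
By Lemma 1(iii), any multiple of $1/R$ that exceeds $x_v(S^*)$ does so by at least $\zeta/R>\delta\zeta$. Hence
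$$\operatorname{bin}(y_v)\le\operatorname{bin}(x_v(S^*))\le\operatorname{bin}(y_v-\delta)+1.$$
So each good node may claim the bin that it occupies under $S^*$. Every other follower may claim $\operatorname{bin}(y_v)$.

There are at least $(1-\eta)(N-k)\ge(1-2\eta)N$ good nodes. After normalization, both this claimed histogram and the true histogram of $S^*$ dominate $1-2\eta$ times the distribution of the good nodes' claims. Their distance is therefore at most $2\eta$. The best claimed value is at least $\mathrm{OPT}/(1+\varepsilon/2)$, and Lemma 4 with $c=2$ completes the proof. ∎

### C. Tree Graphs with Multiple Leaders

The factor 2 cannot be improved, even on trees with a small budget.

**Theorem 3.** *Let $R\ge2$ be fixed, or let $R=N-k$. For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish the following cases, given a tree, a set $S_0$, and a budget $k=O(N^{1/5})$:*

*(i) some $S$ with $|S|=k$ has $D_1(S)\ge D_2(S)\ge2-\varepsilon$;*

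*(ii) every $S$ with $|S|\le k$ has $D_2(S)\le D_1(S)\le1+\varepsilon$.*

The proof is given in the Appendix. For $R=2$, every feasible set has ratio 2, so no better constant than the trivial one is attainable unless P = NP.

By (1), Theorem 2(a) gives additive error $\ln2+\varepsilon$ for $\mathcal O_{\rm Shan}$. It gives additive error $1/2+\varepsilon$ for $\mathcal O_{\rm Sim}$, because
$$\frac1{D_2(S)}-\frac1{\mathrm{OPT}}\le1-\frac1{2+\varepsilon}.$$
The factor $n_f/(n_f-1)$ contributes only $O(1/N)$, and instances with bounded $N$ can be enumerated. By Theorem 3, neither $\ln2$ nor $1/2$ can be lowered unless P = NP.

### D. Bounded Treewidth with Many Bins

The running time in Theorem 2 is polynomial only for fixed $R$. The next result includes the case of one bin per follower.

**Theorem 4.** *Fix $w$ and $q$. For graphs of treewidth at most $w$, any $S_0$ and $k$, any $2\le R\le n$, and any integer $d\ge1$, a randomized algorithm runs in time $n^{O(d)}$ and returns a feasible $S$ with*
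$$\mathbb E\,D_q(S)\ge\mathrm{OPT}/O(d\,n^{1/d}).$$

Taking $d=\lceil\ln n\rceil$ gives ratio $O(\log n)$ in quasi-polynomial time.

*Proof.* We try every size $k'\le k$ for an optimal set $S^*$ and keep the best output. We may thus assume that $k'=|S^*|$ and $n_f=N-k'$.

Use the dynamic program of Theorem 2(b) with two changes. First, replace the histogram by the number of forgotten 1-leaders, which must be $k'$ at the root. Second, let each follower $v$, when forgotten, announce an integer $m_v\in[1,n]$ along with its claim $a_v$.

A *value* of a cell is a legal transition there, including any announcement. Each cell has polynomially many values. A run of the program assigns values to the cells so that adjacent cells agree on their common state. Define the *load* of bin $a$ and the *cost* of the run by
$$\ell_a=\sum_{v:\,a_v=a}\frac1{m_v},\qquad \sum_v\varphi(m_v),$$
where $\varphi(m)=\ln m$ for $q=1$ and $\varphi(m)=m$ for $q=2$. Both are sums of contributions of single cells.

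Let $c_a^*$ be the bin counts of $S^*$. If each follower of $S^*$ announces its true bin and that bin's count, then all loads are at most 1 and the cost is $\sum_ac_a^*\varphi(c_a^*)$.

*Relaxation.* For every set of at most $2d+2$ cells, take as unknown a probability distribution on their values. Impose three conditions:

- the distributions have consistent marginals;
- adjacent cells agree with probability 1;
- conditional on any assignment of positive probability to at most $2d$ cells, the expected contributions of all cells to each load sum to at most 1.

The last condition is linear after multiplication by the probability of the assignment. Minimizing expected cost is thus a linear program of size $n^{O(d)}$, with value at most $\sum_ac_a^*\varphi(c_a^*)$. To make its data rational, one may round the logarithms up to integers, which changes the final ratio by at most a factor $e$.

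*Rounding.* Let there be $T$ cells, and put $B=\lceil(T+1)^{1/d}\rceil$. Every subtree $Q$ has a nonempty set $Z$ of at most $2B$ cells such that each component of $Q-Z$ has at most $|Q|/B$ cells and at most two neighbors in $Z$. To find it, repeatedly mark a lowest cell whose remaining subtree has more than $|Q|/B$ cells, and cut that subtree off. Then close the marked set under least common ancestors. There are at most $6B$ components.

Join two cells of $Z$ if they are adjacent or border a common component. This forms a tree on $Z$. Sample one cell from its marginal, and propagate along this tree using the pair distributions. Each joined pair then has its prescribed distribution. Recurse independently on each component, after conditioning on the values of its neighbors in $Z$.

The recursion has at most $d$ levels, so at most $2d$ cells are ever conditioned on. By induction and total probability, every cell receives its original marginal. Adjacent cells agree, since either they are sampled as a pair or the later one is sampled conditional on the earlier. The outcome is therefore a run whose expected cost is the value of the linear program.

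*Analysis.* Fix a cell, and condition on all values sampled in the at most $d$ calls whose subtree contains it. These calls fix at most $2Bd$ cells, each contributing at most 1 to a load. The other cells lie in at most $6Bd$ components, each contributing at most 1 in conditional expectation. So, given the value of any one cell, every load has expectation at most $K=8Bd$.

Let $c_a$ be the claimed counts. Cauchy-Schwarz and the AM-GM inequality give
$$c_a^2\le\sum_{v:\,a_v=a}m_v\ell_a,\qquad c_a\ln c_a\le\sum_{v:\,a_v=a}(\ln m_v+\ln\ell_a).$$
Take expectations, conditioning each term on the cell that forgets $v$ and using concavity of the logarithm. For $q=2$ and $q=1$ respectively, we obtain
$$\mathbb E\sum_ac_a^2\le K\sum_a(c_a^*)^2,\qquad \mathbb E\sum_ac_a\ln c_a\le\sum_ac_a^*\ln c_a^*+n_f\ln K.$$
By Jensen's inequality, the claimed histogram has expected $D_q$ at least $\mathrm{OPT}/K$. Lemma 4 loses a further factor 3, and $K=O(dn^{1/d})$. ∎

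## IV. Numerical Examples

Theorem 1 explains why the two indices select different leaders on the eleven-node tree of [1, Sec. IV]. Leader 10 gives $(m_i)=(0,5,3,1)$, and leader 5 gives $(m_i)=(0,6,1,1,1)$. The sums of squares are 35 and 39, which favors node 10. The sums $\sum m_i\ln m_i$ are 11.34 and 10.75, which favors node 5.

A second example shows the sensitivity behind Theorem 3. Let $R=k=2$. A node $z$ is adjacent to one 0-leader and to three branches that end in 0-leaders and have conductances $1/3$, $5/13$ and $2/5$. Two further paths, of 9 and 10 edges, lead from $z$ to 0-leaders. The first node after $z$ on each path carries $K$ follower leaves.

Select the roots of two of the three branches, and let $g$ be the conductance of the third. Then $x_z=2/(3+19/90+g)$, and the two groups of leaves have opinions $8x_z/9$ and $9x_z/10$.

| $g$ | $8x_z/9$ | $9x_z/10$ | $D_1$ and $D_2$ as $K\to\infty$ |
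|---|---|---|---|
| $1/3$ | 0.5016 | 0.5078 | 1 |
| $5/13$ | 0.4944 | 0.5006 | 2 |
| $2/5$ | 0.4923 | 0.4985 | 1 |

Across these placements, each group's opinion changes by less than 0.01, while the effective number of opinions changes by a factor approaching 2.

## V. Conclusion

For one leader of each opinion, we solved the diversity problem on all trees with two bins or with one bin per follower. For multiple leaders on graphs of bounded treewidth, with a fixed number of bins and a budget of at most a small fraction of the available nodes, the approximation threshold is 2 unless P = NP.

Several questions remain open. For unrestricted budgets and fixed $R\ge3$, we place the threshold only between 2 and 3. For many bins, Theorems 3 and 4 leave a wider gap. Our hardness proof uses many 0-leaders, so it does not settle the case of a single one. Our approximation algorithms do not cover graphs of unbounded treewidth.

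## References

[1] E. Mackin and S. Patterson, "Maximizing diversity of opinion in social networks," *Proc. American Control Conference*, 2019, pp. 2728–2734. arXiv:1811.03706.

[2] M. O. Hill, "Diversity and evenness: A unifying notation and its consequences," *Ecology*, vol. 54, 1973.

[3] Y. Yi, T. Castiglia, and S. Patterson, "Shifting opinions in a social network through leader selection," arXiv:1910.13009.

[4] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, and B. Osting, "Targeting influence in a harmonic opinion model," arXiv:2407.00213.

[5] D. Ristache, F. Spaeh, and C. E. Tsourakakis, "Countering election sway: Strategic algorithms in Friedkin-Johnsen dynamics," arXiv:2502.01874.

[6] D. Bienstock and G. Muñoz, "LP approximations to mixed-integer polynomial optimization problems," arXiv:1501.00288.

[7] K. Dvijotham, P. Van Hentenryck, M. Chertkov, S. Misra, and M. Vuffray, "Graphical models for optimal power flow," arXiv:1606.06512.

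[8] S. Sahni, "Approximate algorithms for the 0/1 knapsack problem," *J. ACM*, vol. 22, 1975.

[9] E. Bamas, S. Li, and L. Rohwedder, "Randomized rounding over dynamic programs," arXiv:2511.03490.

[10] M. Dinitz, G. Kortsarz, and S. Li, "Degrees and network design: New problems and approximations," arXiv:2302.11475.

[11] A. Gupta, K. Talwar, and D. Witmer, "Sparsest cut on bounded treewidth graphs: Algorithms and hardness results," arXiv:1305.1347.

[12] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. MAA, 1984.

[13] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, 1996.

[14] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015.

## Appendix

### A. Proof of Theorem 3

View each edge as a unit resistor. A *branch* at a node $z$ is a rooted tree joined to $z$ by an edge at its root. Its *conductance* is measured from $z$ to the 0-leaders in the branch, including the joining edge. If a branch has conductance $g$ and contains no 1-leader, its root has opinion $(1-g)x_z$.

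Define branches $H_i$, called *ladders*, as follows. The ladder $H_0$ is a single 0-leader. The root of $H_{i+1}$ is a node of $U$ that carries the branches $H_0$ and $H_i$. Their conductances satisfy
$$\kappa_0=1,\qquad\kappa_{i+1}=\frac{1+\kappa_i}{2+\kappa_i}.$$
The differences $\Delta_i=\kappa_i-\kappa_{i+1}$ satisfy
$$\Delta_0=\frac13,\qquad\Delta_{i+1}=\frac{\Delta_i}{(2+\kappa_i)(2+\kappa_{i+1})}\in\Big[\frac{\Delta_i}9,\frac{\Delta_i}4\Big].\tag{8}$$
In particular, $\kappa_i\le2/3$ for $i\ge1$.

**Lemma 5.** *Given an integer $b\ge1$ and a rational $c\ge9b$, one can construct at most $c+9b$ ladders with total conductance in $(c-2^{-b},c]$. They contain $O(b^2)$ nodes that are not 0-leaders. The time is polynomial in $b$, $c$ and the encoding length of $c$.*

*Proof.* Take nine copies of each of $H_1,\dots,H_b$. Add copies of $H_0$ until the deficit from $c$ lies in $[0,1)$.

Process $i=0,\dots,b-1$ in order. Before step $i$, the deficit is below $9\Delta_i$. Replace at most eight of the original copies of $H_{i+1}$ by $H_i$, so that the deficit lies in $[0,\Delta_i)$. By (8), it is now below $9\Delta_{i+1}$. The final deficit is below $\Delta_{b-1}\le2^{-b}$. ∎

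*Proof of Theorem 3.* We reduce from the NP-complete Subset Sum problem. Its input consists of positive integers $a_1,\dots,a_m$ with sum $W$ and an integer target $1\le A\le W$.

Choose an integer $\nu\ge\max\{m,\log_2W\}$, linear in the input length and larger than a constant depending on $\varepsilon$ and, in the fixed case, on $R$. Put
$$b=8\nu,\qquad k=150\nu,\qquad M=2\nu^2,\qquad\lambda=4^{-\nu},\qquad g=1-\frac1{10b}.$$
In the case $R=N-k$, set $R=\nu^5$; we arrange below that $N-k=\nu^5$. Note that $\lambda W\le2^{-\nu}$. The tree consists of a center $z\in U$ with three kinds of branches.

*Item branches.* Extend the list by $k$ zeros $a_{m+1},\dots,a_{m+k}$. For each $i$, let $g_i^\circ=g+\lambda a_i$. The number $c_i=g_i^\circ/(1-g_i^\circ)$ lies in $[10b-1,20b-1]$. Branch $i$ is a root carrying the ladders of Lemma 5 for $c_i$. Since $c\mapsto c/(1+c)$ is increasing and 1-Lipschitz, the branch has conductance in $(g_i^\circ-2^{-b},g_i^\circ]$. Its root has degree at most $30b$.

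*Crowd branches.* A crowd branch of type $i$ is a path of $M$ nodes, starting at the root, with $H_i$ attached to the last node. Its conductance is $\kappa_i/(1+M\kappa_i)<1/M$. If it contains no 1-leader, its root has opinion $\alpha_ix_z$, where
$$\alpha_i=1-\frac{\kappa_i}{1+M\kappa_i},\qquad\alpha_{i+1}-\alpha_i=\frac{\Delta_i}{(1+M\kappa_i)(1+M\kappa_{i+1})}.$$
Since $0<\alpha_{2\nu+2}-\alpha_{2\nu}<1/R$, some $j\in\{2\nu,2\nu+1\}$ has
$$\operatorname{bin}(\alpha_j)=\operatorname{bin}(\alpha_{j+1}).\tag{9}$$
Attach $M/2$ crowd branches of each of the types $j$ and $j+1$. Define $\tau$ and $\omega$ by
$$\tau-\omega=\frac1{R\alpha_{j+1}},\qquad\tau+\omega=\frac1{R\alpha_j}.$$
By (8), $81^{-\nu}/27\le\Delta_j\le16^{-\nu}$. For large $\nu$, therefore,
$$2^{-7\nu}\le\omega\le2^{-4\nu},\qquad\frac1R\le\tau\le\frac4{3R}\le\frac23.\tag{10}$$

*Tuning branches.* Let $\theta=1-\tau+g\tau$ and $\Gamma^\circ=k\theta/\tau+\lambda A$. Thus $\Gamma^\circ\le kR+1$. The number $\Gamma^\circ$ exceeds the total conductance of the item and crowd branches by at least
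$$k\,\frac{1-\tau}\tau-mg-\lambda W-1\ge\frac k2-m-2\ge9b.$$
Using Lemma 5, attach ladders to $z$ so that the total conductance $\Gamma$ of all branches lies in $(\Gamma^\circ-2^{-b},\Gamma^\circ]$.

So far, $U$ has $O(\nu^4)$ nodes. Add leaves in $U$ to the crowd roots, as evenly as possible, until $N-k=\nu^5$. These *crowd leaves* change no conductance, and each one that remains a follower shares its neighbor's opinion. The whole construction takes polynomial time.

*The opinion of the center.* Let $|S|\le k$ and $z\notin S$. Call a branch *touched* if it meets $S$. Hold $z$ at the value $\tau$, let the other followers equilibrate, and let $J=\sum_{u\sim z}(x_u-\tau)$ be the net current into $z$.

This current is an affine function of the value held at $z$. Its slope is $-\Gamma_S$, where $\Gamma_S$ is the conductance from $z$ to $S\cup S_0$. Touching a branch cannot decrease its contribution to $\Gamma_S$, and that contribution is at most 1. The current vanishes in the steady state, so
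$$x_z(S)=\tau+\frac J{\Gamma_S},\qquad1\le\Gamma\le\Gamma_S\le kR+k+1.\tag{11}$$

Let $g_u$ be the original conductance of the branch with root $u$. An untouched branch contributes $-g_u\tau$ to $J$. Hence
$$J=-\Gamma\tau+\sum_{u\text{ touched}}(x_u-\tau+g_u\tau).\tag{12}$$
Call $S$ *standard* if it consists of $k$ item roots. If their index set is $I$, then (12) gives
$$\Big|J-\tau\lambda\Big(\sum_{i\in I}a_i-A\Big)\Big|\le(k+1)2^{-b}.\tag{13}$$

For general $S$, a touched item $i$ contributes at most $\theta+\tau\lambda a_i$ to the sum in (12). Any other touched branch has $g_u\le2/3$, since $H_0$ cannot be touched, and so contributes at most $\theta-\tau/5$.

If $S$ is not standard, at least one of three losses occurs:

- Fewer than $k$ branches are touched, which loses $\theta\ge9/10$.
- A branch other than an item is touched, which loses at least $\tau/5$.
- A touched item has its root $u$ outside $S$. Harmonicity then gives $x_u\le1-(1-\tau)/\deg u$, which loses at least $1/(90b)$.

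The smallest of these losses is at least inverse polynomial in $\nu$. So, for nonstandard $S$ and large $\nu$,
$$J\le\lambda W+2^{-b}-\min\Big\{\frac\tau5,\frac1{90b}\Big\}\le-\lambda.\tag{14}$$

*Case 1: some subset sums to $A$.* Complete it to $k$ items with zeros, and select their roots. By (10), (11) and (13),
$$|x_z-\tau|\le(k+1)2^{-8\nu}<\omega.$$
Hence $\alpha_jx_z<1/R<\alpha_{j+1}x_z<2/R$. Bins 1 and 2 each hold a $1/2-O(1/\nu)$ fraction of the followers or more. Thus $D_2\ge2-\varepsilon$ for large $\nu$.

*Case 2: no subset sums to $A$.* Let $|S|\le k$, and suppose first that $z\notin S$. By (13) and (14), $|J|\ge\tau\lambda/2$ and $J\le2^{1-\nu}$. With (10) and (11), this gives, for large $\nu$,
$$|x_z-\tau|\ge\frac{4^{-\nu}}{2R(kR+k+1)}>\omega,\qquad x_z<\frac2R.$$
The crowd leaves of the untouched branches are therefore all in bin 1 or all in bin 2. If instead $z\in S$, they share a bin by (9).

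At most $k$ of the $M$ crowd branches are touched, and $k/M=O(1/\nu)$. So all but an $O(1/\nu)$ fraction of the followers lie in one bin. The entropy of the histogram is then $O((\ln\nu+\ln R)/\nu)$, which tends to zero for both choices of $R$. Hence $D_1\le1+\varepsilon$ for large $\nu$.

Finally, $k=150\nu=O(N^{1/5})$, as required. ∎
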